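# When Persistence is not Replication: Sharp Worst-Case Asymptotic Thresholds for Block-Bootstrap Edge Stability in VAR–LiNGAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied VAR–LiNGAM studies report an edge when it recurs in enough block-bootstrap resamples. We ask when this alone, without bootstrap regularity, prevents an independent sample from giving the opposite report. The results are asymptotic, with block length $o(T)$. They cover i.i.d. data and, under conditions on the innovations and the block length, stable VARs. We show that the bootstrap distribution of some statistic can split at random between two given laws if and only if one law is at least $1/e$ times the other.

Consider a stability threshold $s>1/2$ and a magnitude cutoff of $c$ bootstrap standard deviations. If $s>e/(1+e)\approx0.731$ or $c^2>1+e+1/s$, any acyclic algorithm that reports a persistent orientation with probability tending to one also replicates it with probability tending to one. If both inequalities are reversed, the orientation can be persistent with probability tending to one and yet be a fair coin toss. The example uses a process with two Gaussian shocks and a purpose-built algorithm that is consistent on identified VAR(1)–LiNGAM models. Under a fixed cutoff we also find the critical sign-consistency threshold.

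## 1. Introduction

VAR–LiNGAM orients contemporaneous relations by exploiting the independence and non-Gaussianity of structural shocks (Shimizu et al., 2006; Hyvärinen et al., 2010; Moneta et al., 2013). The fitted graph is noisy, so it is usually filtered by the bootstrap. Doan Nguyen and Bucciol (2026), henceforth DB, make this filter the last of four layers in a credibility protocol. They call an edge *persistent* if it is retained in 70% of moving-block resamples and keeps its sign in 80% of those.

DB show that persistence is no substitute for evidence of shock independence. They give it the narrower task of selecting reproducible edges. Their limit results for that task assume bootstrap consistency. They also recommend a magnitude cutoff of about two bootstrap standard deviations, and leave open how a rule with such a cutoff behaves.

This paper asks what the rule guarantees once bootstrap consistency is dropped. We impose a minimal requirement: if a procedure almost always reports a persistent direction, two independent samples should almost always give the same direction.

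Our first contribution is a general criterion (Theorem 4.1). Take two disjoint compact sets of distributions, and suppose that serial dependence is short relative to the block length. A bootstrap distribution can split asymptotically between the sets if and only if a member of one dominates $1/e$ times a member of the other. No smoothness or rate condition is placed on the statistic.

Our second contribution is to locate the thresholds at which the requirement holds for all acyclic algorithms, boundary cases aside (Theorems 4.2 and 4.3). DB's choices lie close to these thresholds. Under a fixed cutoff, their sign threshold of 0.80 exceeds the critical value 0.776, so signs are protected. Their stability threshold of 0.70 is below 0.731, and two standard deviations are below the critical 2.269, so orientations are not.

The negative results concern the worst case over algorithms. We do not claim that ICA–LiNGAM or DirectLiNGAM attains it, and nothing here contradicts DB's Proposition A.1.

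## 2. Related literature

### 2.1. Bootstrap support and random limits

Bootstrap frequencies as support for a discrete structure go back to Felsenstein (1985), and the 70% convention to Hillis and Bull (1993). For a borderline decision based on one asymptotically normal statistic, the frequency is asymptotically uniform (Bühlmann and Yu, 2002; Huggins and Miller, 2023). It then lies between 0.3 and 0.7 in 40% of samples.

Extreme observations can also make the bootstrap limit random (Bickel and Freedman, 1981; Athreya, 1987), and our constructions use that mechanism. Cavaliere and Georgiev (2020) study inference under random limits. We ask which random limits can occur.

### 2.2. Guarantees for arbitrary algorithms

Stability selection bounds selection errors using half-samples of independent data (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). A recent preprint (arXiv:2612.31638) studies the reproducibility of bagged feature selection.

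The closest work is Soloff, Barber and Willett (2024), who prove leave-one-out stability for any bounded bagged algorithm. They also record the older fact that deleting one observation moves a bagged probability by at most its inclusion probability, which is about $1-1/e$. That fact is the origin of our constant. Replication, however, requires replacing observations, and a single replacement can have a larger effect than our threshold allows. Our main step shows that such replacements are negligible, even for overlapping blocks of dependent data. To our knowledge the criterion and the thresholds are new, including for i.i.d. data.

### 2.3. Tools

We use the inequality of Efron and Stein (1981), a maximal-correlation bound in the style of Dembo, Kagan and Shepp (2001), and Shearer's entropy argument (Chung et al., 1986). The correlation bound alone excludes a persistent fair coin toss only for $s>(1+\sqrt{1-1/e})/2\approx0.898$.

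## 3. Framework: resampling, persistence and replication

### 3.1. The resampling scheme

The data are $Y_1,\dots,Y_T\in\mathbb R^d$. The moving-block bootstrap (Künsch, 1989) draws $n=\lceil T/\ell\rceil$ blocks of length $\ell$ independently and uniformly, joins them, and keeps the first $T$ terms. We write $P^*$ and $\mathbb E^*$ for exact bootstrap probabilities and means.

A *statistic* is a measurable function of the series it receives. It may depend on $T$ and on an independent random seed. It is not told the original dates of resampled observations.

**Assumption 3.1.** The block length satisfies $\ell=o(T)$. There are integers $k=k_T\ge0$ with $k/\ell\to0$, i.i.d. variables $\xi_t$ and maps $\psi_T$ such that the law of $(Y_t)_{t\le T}$ is within $o(1)$ in total variation of the law of $(\psi_T(\xi_t,\dots,\xi_{t+k}))_{t\le T}$.

I.i.d. data satisfy this for every $\ell=o(T)$. If also $\ell/\log T\to\infty$, so does a stationary stable VAR whose i.i.d. innovations are integrable and have a density bounded away from zero on compact sets (Appendix C). This includes DB's four main Monte Carlo designs.

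### 3.2. Three definitions

A *recovery algorithm* is a statistic returning an acyclic coefficient matrix. A *rule* consists of $s,\kappa\in(1/2,1)$ and $\eta,c\ge0$.

**Definition 3.1 (Persistence, after DB).** Let an edge have estimate $\hat b\neq0$, resampled coefficient $b^*$ and bootstrap standard deviation $\sigma^*$. It is *retained* in a resample if $b^*\ne0$ and $|b^*|\ge\max(\eta,c\sigma^*)$, with $0\cdot\infty=0$. It is *persistent* if it is retained with $P^*$-probability at least $s$ and, given retention, has the sign of $\hat b$ with probability at least $\kappa$.

**Definition 3.2 (Opposite reports).** For orientation, $\mathcal R_0$ and $\mathcal R_1$ are the events that $x\to y$ and $y\to x$ are persistent. For sign, they are the events that a given edge is persistent with a positive and with a negative estimate. Put
$$\mathrm{rev}_T=2P(\mathcal R_0)P(\mathcal R_1),\qquad \mathrm{inc}_T=1-P(\mathcal R_0)-P(\mathcal R_1).$$

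Thus $\mathrm{rev}_T$ is the probability that two independent samples give opposite reports, and $\mathrm{inc}_T$ is the probability that one sample is inconclusive.

**Definition 3.3 (Protection).** A rule *protects* orientation, or sign, if there are $C,\gamma>0$, depending only on the rule, such that
$$\mathrm{rev}_T\le C\,\mathrm{inc}_T^{\gamma}+o(1)$$
for every recovery algorithm whenever Assumption 3.1 holds. A *persistent coin toss* occurs if $P(\mathcal R_0)\to1/2$ and $P(\mathcal R_1)\to1/2$.

In a persistent coin toss, inconclusive samples disappear while $\mathrm{rev}_T$ tends to its largest possible value.

## 4. Sharp thresholds

### 4.1. Which bootstrap distributions can coexist

Call two probability laws $G,G'$ on a Polish space *linked* if $G\ge G'/e$ or $G'\ge G/e$ as measures. Let $\mathcal F_0,\mathcal F_1$ be disjoint, non-empty, weakly compact sets of laws. The bootstrap law $G_T$ of a statistic *splits* between them if two conditions hold:

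- its Prokhorov distance to $\mathcal F_0\cup\mathcal F_1$ tends to zero in probability;
- the probability that it is nearer to $\mathcal F_0$ has a limit point in $(0,1)$.

**Theorem 4.1.** *(i) Under Assumption 3.1, if $G_T$ splits between $\mathcal F_0$ and $\mathcal F_1$, then some member of $\mathcal F_0$ is linked to some member of $\mathcal F_1$.*

*(ii) Let $G_0\ne G_1$ be linked and let $\omega\in(0,1)$. Let the data be i.i.d. with a continuously distributed coordinate, and let $\ell=o(T)$. Then some randomized statistic has a bootstrap law that converges in distribution to the random law equal to $G_0$ with probability $\omega$ and to $G_1$ otherwise.*

### 4.2. Orientation and sign

Our examples use one i.i.d. process. Let $z$ be standardized $t_3$. Independently of $z$, let $(g_1,g_2)$ be standard bivariate normal with correlation $0.9$. Observe $z$ and
$$x=0.3z+g_1,\qquad y=0.7z+g_2. \tag{1}$$
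This law has two acyclic representations with independent shocks:
$$\begin{aligned}B_1:\quad&x=0.3z+g_1,& y&=0.9x+0.43z+(g_2-0.9g_1),\\ B_2:\quad&y=0.7z+g_2,& x&=0.9y-0.33z+(g_1-0.9g_2).\end{aligned}$$
Such ambiguity with two Gaussian shocks is well known (Hoyer et al., 2008). The population conditions of DB's first three layers nevertheless hold. The residuals are stationary and serially independent, each is non-Gaussian, and either representation has independent shocks.

Call an algorithm *consistent* if it converges in probability to the true matrix in every stationary stable trivariate VAR(1)–LiNGAM model with i.i.d., mutually independent shocks of finite positive variance, at most one of them Gaussian.

**Theorem 4.2 (Orientation).** *(i) If $s>e/(1+e)$ or $c^2>1+e+1/s$, the rule protects orientation.*

*(ii) Suppose $s<e/(1+e)$, $c^2<1+e+1/s$ and $\eta<0.9$. For every $\ell=o(T)$ there is a deterministic consistent algorithm for which, on process (1), the orientation of the $x$–$y$ edge is a persistent coin toss. This edge is the largest in the point fit with probability tending to one.*

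**Theorem 4.3 (Sign).** *Let $c=0$ and $\kappa_*(s)=(e-1+s)/(e-1+2s)$.*

*(i) If $\kappa>\kappa_*(s)$, the rule protects sign.*

*(ii) Suppose $\kappa<\kappa_*(s)$ and $\eta<0.3$. For every $\ell=o(T)$ there is a deterministic consistent algorithm for which, on process (1), the sign of $z\to x$ is a persistent coin toss.*

Appendix A proves part (i) of each theorem, and Appendix B proves part (ii).

### 4.3. Reading them together

Table 1 evaluates the thresholds on DB's sensitivity grid.

**Table 1.** Critical values.

| Stability $s$ | Critical $c$ for orientation | Critical $\kappa$ for sign ($c=0$) |
|---|---|---|
| 0.60 | 2.321 | 0.794 |
| 0.70 | 2.269 | 0.776 |
| 0.80 | protected for every $c$ | 0.759 |

DB find both orientations of the gross profit–revenue edge among their persistent firm-level edges, with sign consistency near one. They regard this as consistent with differences between firms. Theorem 4.2 shows that the rule alone cannot establish that reading. In the example, independent firms with identical laws divide evenly between the two directions. Almost all of them pass the rule, with sign consistency tending to one.

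Exact non-identification is not essential. Replace the Gaussian shocks of $B_1$ by non-Gaussian shocks within $o(1/T)$ in total variation. The law of the sample changes by $o(1)$. The edge $x\to y$ is then identified at every $T$, while the false edge $y\to x$ is persistent with probability tending to $1/2$.

## 5. Discussion: scope and open questions

The results concern long series and resampling of the observed data. They do not cover residual bootstraps or calibrate samples as short as DB's. The constants in Definition 3.3 are not optimized, and we do not settle the boundary cases. Protection concerns replication only, since a replicable edge can still be false.

It matters that dates are invisible. An algorithm that recognized one middle date could orient the edge by the sign of that observation, and toss a coin when it is missing. Its stability would be $1-1/(2e)\approx0.816$. A nonstationary feature that marks a date can therefore defeat the threshold.

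Shorter resamples offer a remedy. Appendix A allows resamples of length $\rho T$, and the same proof then protects orientation when $s>1/(1+e^{-\rho})$. At $s=0.70$ it suffices that $\rho<\log(7/3)\approx0.847$.

Two questions remain open: the worst case for the standard LiNGAM algorithms, and the exact trade-off between $\mathrm{rev}_T$ and $\mathrm{inc}_T$ above the threshold.

## 6. Conclusion

Under short-range dependence, persistence carries an asymptotic replication guarantee for every acyclic algorithm once stability exceeds $e/(1+e)$. At 0.70 it carries no such guarantee for orientation, even with a cutoff of two standard deviations. Raising the threshold to 0.74, or the cutoff to 2.3 standard deviations, restores it.

## Appendix A. A replication inequality

Here the resample has $n$ blocks with $n\ell/T\to\rho\in(0,\infty)$, and $q=e^{-\rho}$. The theorems use $\rho=1$. Bootstrap means are functions of the data, so we may assume that the representation in Assumption 3.1 is exact. This changes probabilities by $o(1)$.

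Call $(Z,W)$ a *$p$-view* if the following hold:

- $Z$ has finitely many independent coordinates;
- $W$ is a function of $(\zeta,Z_\Gamma)$, where $\zeta$ is independent of $Z$ and $\Gamma=\Gamma(\zeta)$ is a set of coordinates;
- $P(i\in\Gamma)\le p$ for every coordinate $i$.

The first lemma replaces overlapping blocks by independent views of long stretches.

**Lemma A.1.** *Fix $M\ge2$ and $p\in(1-q,1)$. For large $T$ there are i.i.d. $p$-views $(Z_j,W_j)_{j\le M}$, with each $Z_j$ a stretch of $\xi$, having the following property. For any $[0,1]$-valued statistics $h_T$ there are symmetric $[0,1]$-valued functions $g_T(W_1,\dots,W_M)$ with*
$$\mathbb E\bigl|\mathbb E^*h_T-\mathbb E[g_T\mid Z_1,\dots,Z_M]\bigr|\to0.$$

*Proof.* Integrate out any seed. Put $T'=T+k$ and $L=\ell+k$, and place $\xi_1,\dots,\xi_{T'}$ on a cycle. A block is a function of a window of $L$ consecutive $\xi$'s. For a set $J$ of starting points, let $u_J$ be the mean of $h_T$, given $\xi$, when the $n$ starts are uniform on $J$. Write $u_\circ$ and $\mathbb E^\circ$ when $J$ is the whole cycle.

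The bootstrap uses the set $J_0$ of starts whose windows do not wrap. Let $Z_1,\dots,Z_M$ be consecutive stretches of length $\lfloor T'/M\rfloor$, and let $J_1$ be the set of starts whose windows lie within one stretch.

For $J\in\{J_0,J_1\}$, the complement $J^c$ is a union of at most $2M$ arcs of length at most $L$. Its proportion $\beta$ therefore satisfies $\beta\to0$ and $n\beta=O(1)$. For a rotation $a$, set
$$\Lambda_a=(1-\beta)^{-n}\,1\{\text{all starts lie in }J+a\}.$$
Then $u_{J+a}-u_\circ=\mathbb E^\circ[h_T(\Lambda_a-1)]$ and $\mathbb E^\circ\Lambda_a^2=O(1)$. If $J^c+a$ and $J^c+a'$ are disjoint,
$$\operatorname{Cov}^\circ(\Lambda_a,\Lambda_{a'})=\{1-\beta^2/(1-\beta)^2\}^n-1\to0.$$
The proportion of other pairs $(a,a')$ is at most $8M^2L/T'\to0$. Multiply each difference by its sign, average, and apply Cauchy–Schwarz:
$$\frac1{T'}\sum_a|u_{J+a}-u_\circ|\le\Bigl\{\frac1{T'^2}\sum_{a,a'}|\operatorname{Cov}^\circ(\Lambda_a,\Lambda_{a'})|\Bigr\}^{1/2}\to0.$$
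By rotation invariance of the law of $\xi$, all terms on the left have the same expectation. Hence $\mathbb E|u_{J_0}-u_{J_1}|\to0$.

Now draw, independently in each stretch, a Poisson number of uniform windows with mean $(1+\delta)n/M$. Let $W_j$ list their contents. A coordinate is covered with probability at most $1-\exp\{-(1+\delta)nL/|J_1|\}$. This is below $p$ for small fixed $\delta>0$ and large $T$.

Let $g_T$ average $h_T$ over all ordered selections of $n$ entries from the pooled list, and put $g_T=0$ if the list is shorter than $n$. Given its length, the randomly ordered list has i.i.d. starts uniform on $J_1$. So $\mathbb E[g_T\mid Z]=P(\text{length}\ge n)\,u_{J_1}$, and this probability tends to one. ∎

**Lemma A.2.** *For a $p$-view, a square-integrable $f$, an event $A$ of $Z$ with $P(A)>0$, and an event $A'$ of $W$,*
$$\operatorname{Var}\mathbb E[f(W)\mid Z]\le p\operatorname{Var}f(W), \tag{2}$$
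$$P(A'\mid A)\log\frac1{P(A')}\le p\log\frac1{P(A)}+\log2. \tag{3}$$

*Proof.* Let $\varphi(Z)=\sum_{I\neq\emptyset}\varphi_I$ be the Hoeffding decomposition of a centred function. Then $\mathbb E[\varphi\mid\zeta,Z_\Gamma]=\sum_{I\subset\Gamma}\varphi_I$, whose squared norm is $\sum_IP(I\subset\Gamma)\|\varphi_I\|^2\le p\|\varphi\|^2$. Conditioning on $W$ can only reduce the norm. Taking adjoints gives (2).

Let $\mu$ be the law of $Z$ and $\nu$ its law given $A$. The chain rule writes the relative entropy $D(\nu\|\mu)=\log(1/P(A))$ as $\sum_iD_i$, where $D_i\ge0$ conditions on all earlier coordinates. By convexity, conditioning on fewer coordinates reduces each term, so $D(\nu_\Gamma\|\mu_\Gamma)\le\sum_{i\in\Gamma}D_i$.

Averaging over $\zeta$ bounds the relative entropy between the two laws of $W$ by $p\log(1/P(A))$. By data processing, that relative entropy is at least the left side of (3) minus $\log2$. ∎

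The next lemma controls the effect of one stretch. Its bounds are $o(1/M)$, so they remain small when summed over all stretches.

**Lemma A.3.** *Let $(Z_j,W_j)_{j\le M}$ be i.i.d. $p$-views with $0<p<1$ and $M\ge2$. Let $g(W_1,\dots,W_M)\in[0,1]$ be symmetric. Put $U=\mathbb E[g\mid Z]$ and $\bar U=\mathbb E[g\mid Z_{-1}]$, where $Z_{-1}=(Z_2,\dots,Z_M)$. For $\varepsilon\in(0,1)$ there is $C=C(p,\varepsilon)$ such that*
$$\mathbb E\bigl[\operatorname{Var}(U\mid Z_{-1})^2\bigr]\le CM^{-3/2},\qquad P\bigl(U<(1-p)\bar U-\varepsilon\bigr)\le CM^{-1-\varepsilon/4}.$$

*Proof.* Let $H=\mathbb E[g\mid W_1,Z_{-1}]$ and $v=\operatorname{Var}(H\mid Z_{-1})$. We first show that
$$\mathbb Ev^{1+\delta}\le CM^{-1-\delta/2}\qquad(0<\delta\le1). \tag{4}$$

Write $g=\sum_Ig_I$ for the Hoeffding decomposition in $W_1,\dots,W_M$, and put $\tilde g_I=\mathbb E[g_I\mid W_1,Z_{-1}]$. Then $H-\bar U=\sum_{I\ni1}\tilde g_I$. The terms are orthogonal. Applying (2) in each coordinate of $I\setminus\{1\}$ gives $\|\tilde g_I\|^2\le p^{|I|-1}\|g_I\|^2$.

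Let $r=\lfloor\sqrt M\rfloor$. Split the sum into the sets $I$ that miss $\{2,\dots,r+1\}$ and those that meet it. Let $v_0,v_1$ be the second moments of the two parts given $Z_{-1}$, so that $v\le2v_0+2v_1$. By symmetry, $\|g_I\|$ depends only on $|I|$. Since $\sum_I\|g_I\|^2\le1$,
$$\mathbb Ev_0\le\frac1M\sum_I|I|p^{|I|-1}\|g_I\|^2\le\frac CM,\qquad \mathbb Ev_1\le\frac r{M(M-1)}\sum_I|I|^2p^{|I|-1}\|g_I\|^2\le\frac{Cr}{M^2}.$$

Condition on $Z_{r+2},\dots,Z_M$. The centred projections of $g$ on $W_1,\dots,W_{r+1}$ are orthogonal, and each has variance $v_0$. Bessel's inequality gives the pointwise bound $v_0\le1/r$.

If $v_1\le v_0$, then $v^{1+\delta}\le16r^{-\delta}v_0$. Otherwise $v^{1+\delta}\le v\le4v_1$. Taking expectations proves (4). Since $U=\mathbb E[H\mid Z]$, we have $\operatorname{Var}(U\mid Z_{-1})\le v$, and the first claim follows with $\delta=1$.

For the second claim, fix $Z_{-1}$ and put
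$$A=\{U<(1-p)\bar U-\varepsilon\},\qquad A'=\{H<\bar U-\varepsilon/2\}.$$
These are events of $Z_1$ and $W_1$ respectively. Suppose $P(A)>0$ and let $a=P(A'\mid A)$. Because $H\ge0$,
$$(1-p)\bar U-\varepsilon>\mathbb E[H\mid A]\ge(1-a)\bar U-\varepsilon/2.$$
As $\bar U\le1$, this gives $a>p+\varepsilon/2$. By (3) and Chebyshev's inequality,
$$P(A)\le2^{1/p}P(A')^{1+\varepsilon/2}\le2^{1/p}(4v/\varepsilon^2)^{1+\varepsilon/2}.$$
Average over $Z_{-1}$ and use (4). ∎

**Proposition A.1.** *Let $F_0,F_1\subset[0,1]^K$ be closed. Suppose that no $v\in F_0$ and $w\in F_1$ satisfy $v\ge qw$ or $w\ge qv$ coordinatewise. Then there are $C,\gamma>0$, depending only on $F_0,F_1,q$, with the following property. Under Assumption 3.1, for all $[0,1]^K$-valued statistics $h_T$ and $u_T=\mathbb E^*h_T$,*
$$P(u_T\in F_0)\,P(u_T\in F_1)\le C\,P(u_T\notin F_0\cup F_1)^\gamma+o(1).$$

*Proof.* Let $F_i^\varepsilon$ denote sup-norm neighbourhoods in $[0,1]^K$. By compactness, choose $p\in(1-q,1)$ and $\varepsilon\in(0,1)$ so that no $v\in F_0^\varepsilon$ and $w\in F_1^\varepsilon$ satisfy $v\ge(1-p)w-2\varepsilon$ or $w\ge(1-p)v-2\varepsilon$. In particular, the neighbourhoods are disjoint.

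Fix $M$ and apply Lemma A.1 to each coordinate. Define the vectors $U$ and $\bar U$ as in Lemma A.3, and let $U'$ be $U$ with $Z_1$ replaced by an independent copy. If $U\in F_0^\varepsilon$ and $U'\in F_1^\varepsilon$, one of two things happens.

- Both vectors are farther than $\varepsilon$ from $\bar U$. They are independent given $Z_{-1}$, so Chebyshev's inequality and Lemma A.3 bound the probability by $CM^{-3/2}$.
- One of them, say $U'$, is within $\varepsilon$ of $\bar U$. Then some coordinate satisfies $U_i<(1-p)U_i'-2\varepsilon\le(1-p)\bar U_i-\varepsilon$. Lemma A.3 bounds the probability by $CM^{-1-\varepsilon/4}$.

The indicator of $U\in F_0^\varepsilon$ is symmetric in $Z_1,\dots,Z_M$. The Efron–Stein inequality bounds its variance by $MP(U\in F_0^\varepsilon,\,U'\notin F_0^\varepsilon)$. Therefore
$$P(U\in F_0^\varepsilon)P(U\in F_1^\varepsilon)\le CM^{-\varepsilon/4}+M\,P(U\notin F_0^\varepsilon\cup F_1^\varepsilon).$$

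Put $\pi_T=P(u_T\notin F_0\cup F_1)$. Since $U-u_T\to_p0$, for every fixed $M$ we have
$$P(u_T\in F_0)P(u_T\in F_1)\le CM^{-\varepsilon/4}+M\pi_T+o(1).$$
Along any subsequence on which $\pi_T$ converges, take the limit and then minimize over $M$. This gives the claim with $\gamma=\varepsilon/(4+\varepsilon)$. ∎

**Proof of Theorem 4.1(i).** Suppose no pair is linked. For each $(G,G')\in\mathcal F_0\times\mathcal F_1$ there are continuous $[0,1]$-valued functions $f,f'$ with
$$\int f\,dG<e^{-1}\int f\,dG',\qquad \int f'\,dG'<e^{-1}\int f'\,dG.$$
These conditions are open, so finitely many functions $f_1,\dots,f_K$ serve all pairs. The images of $\mathcal F_0$ and $\mathcal F_1$ under $G\mapsto(\int f_i\,dG)_i$ are compact and satisfy the hypothesis of Proposition A.1. So do small closed neighbourhoods of these images.

If $G_T$ split, the right side of the proposition would tend to zero for these neighbourhoods. The left side would have a positive limit point, a contradiction. ∎

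**Proof of Theorem 4.2(i).** For a persistent edge let $\pi=P^*(b^*\neq0)$, so that $\pi\ge s$. If $c>0$ and $\pi<1$, then $0<\sigma^*<\infty$. With $a=\mathbb E^*|b^*|$, Cauchy–Schwarz gives
$$\sigma^{*2}\ge\operatorname{Var}^*|b^*|\ge(1-\pi)a^2+s(c\sigma^*-a)_+^2\ge\frac{c^2\sigma^{*2}}{1/(1-\pi)+1/s}.$$
Thus $1/(1-\pi)\ge c^2-1/s$. Under either hypothesis, persistence forces $\pi\ge\bar s$ for a constant $\bar s>e/(1+e)$.

Let $h_T$ consist of the indicators that $x\to y$ is present and absent. By acyclicity, the two reports imply respectively that $u_T$ lies in
$$F_0=\{(v,1-v):\bar s\le v\le1\}\quad\text{and}\quad F_1=\{(v,1-v):0\le v\le1-\bar s\}.$$
Since $1-\bar s<\bar s/e$, Proposition A.1 applies. ∎

**Proof of Theorem 4.3(i).** Let $h_T$ indicate three outcomes: retained and positive, retained and negative, and not retained. The two reports place $u_T$ in the closed sets
$$F_\pm=\{v\text{ in the simplex}:\ v_++v_-\ge s,\ v_\pm\ge\kappa(v_++v_-)\}.$$
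Suppose $v\in F_+$, $w\in F_-$ and $w\ge v/e$. Put $r=v_++v_-$. The third coordinate gives $w_++w_-\le1-(1-r)/e$, so
$$\kappa r/e\le w_+\le(1-\kappa)\{1-(1-r)/e\}.$$
This rearranges to $\kappa\le\kappa_*(r)\le\kappa_*(s)$, a contradiction. The case $v\ge w/e$ is symmetric, so Proposition A.1 applies. ∎

## Appendix B. Constructions

Here the data are i.i.d. and $z$ is a continuously distributed coordinate. For $\lambda>0$, choose $\tau_T$ with $TP(z>\tau_T)=\lambda$. The number $N$ of sample values above $\tau_T$ converges in law to Poisson$(\lambda)$.

With probability tending to one, their dates are more than $\ell$ from each other and from the ends. The sets of blocks covering them are then disjoint, and each has probability $\ell/(T-\ell+1)\sim1/n$. So these values enter the resample asymptotically independently, each with probability $1-1/e$.

**Proof of Theorem 4.1(ii).** Relabel so that $G_1\ge G_0/e$, and take $\lambda=-\log\omega$. If its input contains $j$ distinct values above $\tau_T$, the statistic draws from
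$$H_j=G_1+(1-e)^{-j}(G_0-G_1).$$
Both $H_0=G_0$ and $H_1=(eG_1-G_0)/(e-1)$ are probability laws, and every $H_j$ lies on the segment between them. For $j\sim\mathrm{Bin}(N,1-1/e)$,
$$\mathbb E(1-e)^{-j}=\Bigl(\frac1e+\frac{1-1/e}{1-e}\Bigr)^N=1\{N=0\}.$$
So the bootstrap law approaches $G_0$ when $N=0$ and $G_1$ otherwise. ∎

The remaining proofs need a deterministic algorithm whose point fit agrees with its bootstrap majority. We obtain one from maxima of many sample averages.

Take $\lambda=\log2$. Let $f_j(z)\in\{-1,1\}$ encode the $j$th binary digit of the probability integral transform of $z$ under (1). These are independent fair signs. For an input series put $S_j=T^{-1/2}\sum_tf_j(z_t)$, and define
$$A_0=\{\max_tz_t>\tau_T\},\qquad A_1=\{\max_{j\le m}S_j>t_1\},\qquad A_2=\{\max_{m<j\le2m}S_j>t_2\}.$$
Given $\alpha_1,\alpha_2\in(0,1)$, the thresholds solve $m\bar\Phi(t_i/\sqrt2)=-\log(1-\alpha_i)$, where $\bar\Phi=1-\Phi$ is the standard normal tail.

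**Lemma B.1.** *There is a sequence $m=m_T\to\infty$ such that, on the sample, $P(A_1\cup A_2)\to0$. Moreover, under $P^*$ the joint law of $A_0,A_1,A_2$ differs by $o_p(1)$ from that of independent events with probabilities $1-e^{-N},\alpha_1,\alpha_2$.*

*Proof.* First fix $m$. The vector $S$ converges in law to $N(0,I)$. Let $V$ be $\ell^{-1/2}$ times the sum of $(f_j(z_t))_{j\le2m}$ over one resampled block. Since the data are i.i.d. and $\ell=o(T)$,
$$\sqrt n\,\mathbb E^*V=S+o_p(1),\qquad \mathbb E^*VV'\to_pI,\qquad \mathbb E^*\|V\|^4=O_p(1).$$
By Donsker's theorem, all sums over at most $\ell$ consecutive dates are uniformly $o_p(\sqrt T)$. Truncating the last block is therefore negligible. Lyapunov's theorem shows that the bootstrap law of $S^*-S$ converges to $N(0,I)$ in probability.

The resample conditional on $A_0^c$ is obtained by redrawing the $O_p(1)$ blocks that contain a value above $\tau_T$. This changes $S^*$ by $o_p(1)$. Hence the three events are asymptotically independent under $P^*$, and
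$$P^*(A_1^c)=\prod_{j\le m}\Phi(t_1-S_j)+o_p(1).$$

Now let the $S_j$ be independent standard normal and let $m\to\infty$. The sum $\sum_{j\le m}\bar\Phi(t_1-S_j)$ has mean $-\log(1-\alpha_1)$. With further independent standard normals $S',S''$, the sum of the squares of its terms has mean
$$mP(S_1+S'>t_1,\ S_1+S''>t_1)\le m\bar\Phi(2t_1/\sqrt6)\to0,$$
because $2/\sqrt6>1/\sqrt2$. So the sum concentrates, its largest term vanishes, and the product tends to $1-\alpha_1$. Also $P(\max_{j\le m}S_j>t_1)\le m\bar\Phi(t_1)\to0$.

The same argument applies to $A_2$. Letting $m_T$ grow slowly enough completes the proof. ∎

**The algorithm.** It has four steps.

1. Fit a VAR(1) by least squares. For each ordering of the variables, regress each residual on its predecessors.
2. For each ordering, compute the dHSIC $D$ of the resulting shocks with fixed Gaussian kernels (Pfister et al., 2018). This is a Gaussian-weighted squared distance between their joint empirical characteristic function and the product of the marginal ones.
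3. Declare a *tie* if the orderings $(z,x,y)$ and $(z,y,x)$ both have $D\le\delta_T$ and the first has an $x\to y$ coefficient above $1/2$. In a tie, return the second fit on $A_0\cup A_1$ and the first fit otherwise. Without a tie, return a fit minimizing $D$.
4. Clip all coefficients at $\pm C_T$.

Here $\delta_T\to0$ and $C_T\to\infty$. Each proof below adds one adjustment, made only in a tie.

The algorithm is consistent. By the ergodic theorem, each fit and each $D$ converge to their population values. A population value $D=0$ means that the shocks are independent. With at most one Gaussian shock, the acyclic representation with independent shocks is unique (Comon, 1994; Shimizu et al., 2006). Every ordering with population value zero therefore gives the true matrix. If both special orderings do so, the $x\to y$ coefficient is zero. Thus ties have vanishing probability, and the minimizer converges to the truth.

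On process (1) the same convergence holds in the resample. Any four distinct resample positions come from distinct dates with probability $1-O(1/T)$, and their values are then i.i.d. Averages of bounded functions of $(Y^*_{t-1},Y^*_t)$ therefore converge in mean square. Truncation extends this to convergence in probability of second moments.

Consequently the two special fits converge to $B_1$ and $B_2$, and their values of $D$ converge to zero. Choose $\delta_T\to0$ slowly enough that a tie has probability tending to one in both the sample and the resample. Choose $C_T\to\infty$ slowly enough that the clipped fits converge in mean square.

We may then compute limiting bootstrap frequencies and variances from $B_1$, $B_2$ and Lemma B.1. The point fit approaches $B_1$ when $N=0$ and $B_2$ when $N\ge1$. Each case has probability tending to $1/2$.

**Proof of Theorem 4.2(ii).** Write $s_*=e/(1+e)$, and choose $r\in(s,s_*)$ with $c^2<1+e+1/r$. Set
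$$\alpha_1=1-s_*,\qquad \alpha_2=1-r/s_*,\qquad \mu=r/(r+1-s_*)>1/2.$$
In a tie, multiply the $x$–$y$ coefficient by $\mu$ on $A_2$.

If $N=0$, the reported edge $x\to y$ is present with limiting frequency $\pi=s_*$. If $N\ge1$, the reported edge $y\to x$ has limiting frequency
$$\pi=1-e^{-N}s_*\ge1-s_*/e=s_*.$$
In either case its coefficient is asymptotically $0.9IQ$. Here $I\sim\mathrm{Bernoulli}(\pi)$ and, independently, $Q=1$ with probability $r/s_*$ and $Q=\mu$ otherwise.

At $\pi=s_*$, the variable $IQ$ has mean $\mu$ and variance
$$r(1-\mu)^2+(1-s_*)\mu^2=(1+e+1/r)^{-1}.$$
For $\pi\ge s_*$, the derivative of the variance in $\pi$ is
$$\mathbb EQ^2-2\pi(\mathbb EQ)^2\le(1-2\mu)\,\mathbb EQ<0.$$
The limiting cutoff $\max(\eta,c\sigma^*)$ is therefore strictly below $0.9$. Resamples with $I=Q=1$ are retained, and their limiting frequency is at least $r>s$. Sign consistency tends to one. So the reported edge is persistent with probability tending to one in both cases. Its coefficient $0.9$ is the largest in both $B_1$ and $B_2$. ∎

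At DB's values $(s,\kappa,c)=(0.70,0.80,2)$ the multiplication by $\mu$ can be omitted, since $\{s_*(1-s_*)\}^{-1/2}\approx2.255>2$.

**Proof of Theorem 4.3(ii).** The hypothesis is equivalent to $s\kappa/(e-1+s)<1-\kappa$. Choose $r\in(s,1)$ and $\kappa'\in(\kappa,1)$ with $r\kappa'/(e-1+r)<1-\kappa$. Set $\alpha_1=1-\kappa'$ and $\alpha_2=1-r$. In a tie, delete the edge $z\to x$ on $A_2\setminus A_0$.

If $N=0$, the estimate tends to $0.3$, with limiting stability $r$ and sign consistency $\kappa'$. If $N\ge1$, the estimate tends to $-0.33$. Its limiting stability is $1-e^{-N}(1-r)\ge r$, and the limiting share of positive signs among retained resamples is
$$\frac{r\kappa'}{e^N-1+r}\le\frac{r\kappa'}{e-1+r}<1-\kappa.$$
So the edge is persistent with probability tending to one in both cases. ∎

## Appendix C. Stable VARs satisfy Assumption 3.1

**Lemma C.1.** *Let $Y$ be a stationary stable VAR($m$) with i.i.d. integrable innovations whose density is bounded away from zero on compact sets. Then Assumption 3.1 holds whenever $\ell=o(T)$ and $\ell/\log T\to\infty$.*

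*Proof.* We use the weighted-distance coupling argument of Hairer and Mattingly (2011). Let $X_t=(Y_t,\dots,Y_{t-m+1})$, normed by its largest Euclidean component. By stability there are $r\ge m$ and $a\ge1$ with
$$\mathbb E\bigl[\|X_r\|\mid X_0=x\bigr]\le\|x\|/2+a.$$

When $\|X_{t-1}\|\le8a$, the conditional law of $Y_t$ dominates $\varepsilon$ times the uniform law on the unit ball, for some $\varepsilon>0$. We can therefore write $Y_t=\Psi(X_{t-1},\xi_t)$ with $\xi_t$ i.i.d., where $\xi_t$ includes an $\varepsilon$-coin and a uniform point of the ball. On heads, $Y_t$ equals that point whenever $\|X_{t-1}\|\le8a$.

Drive two copies by the same $\xi$, and put
$$S=\|X\|+\|X'\|,\qquad b=4a/\varepsilon^m,\qquad \Delta=1\{X\neq X'\}(b+S).$$
If $S\le8a$, then $m$ consecutive heads merge the copies, so after $r$ steps $\mathbb E\Delta\le b-2a+S/2$. If $S>8a$, then after $r$ steps $\mathbb E\Delta\le b+3S/4$. Both bounds are at most $\theta(b+S)$ for a fixed $\theta<1$, and merged copies stay merged.

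A copy started from zero $k$ steps earlier thus differs from the stationary chain with probability $O(\theta^{k/r})$. Its value is a fixed function of the last $k$ variables $\xi$. Take $k$ to be a large multiple of $\log T$, apply a union bound over the $T$ dates, and relabel the $\xi$'s. ∎

## References

Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Annals of Statistics* 15.

Bickel, P. J. and D. A. Freedman (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics* 9.

Bühlmann, P. and B. Yu (2002). Analyzing bagging. *Annals of Statistics* 30.

Cavaliere, G. and I. Georgiev (2020). Inference under random limit bootstrap measures. *Econometrica* 88.

Chung, F. R. K., R. L. Graham, P. Frankl and J. B. Shearer (1986). Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A* 43.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36.

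Dembo, A., A. Kagan and L. A. Shepp (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7.

Doan Nguyen, T. A. and A. Bucciol (2026). Persistence is not independence: a structural credibility protocol for distribution based recovery in VARLiNGAM. arXiv:2610.25238.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9.

Felsenstein, J. (1985). Confidence limits on phylogenies: an approach using the bootstrap. *Evolution* 39.

Hairer, M. and J. C. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*.

Hillis, D. M. and J. J. Bull (1993). An empirical test of bootstrapping as a method for assessing confidence in phylogenetic analysis. *Systematic Biology* 42.

Hoyer, P. O. et al. (2008). Causal discovery of linear acyclic models with arbitrary distributions. *Proceedings of UAI*.

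Huggins, J. H. and J. W. Miller (2023). Reproducible model selection using bagged posteriors. *Bayesian Analysis* 18.

Hyvärinen, A., K. Zhang, S. Shimizu and P. O. Hoyer (2010). Estimation of a structural vector autoregression model using non-Gaussianity. *Journal of Machine Learning Research* 11.

Künsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Annals of Statistics* 17.

Meinshausen, N. and P. Bühlmann (2010). Stability selection. *Journal of the Royal Statistical Society B* 72.

Moneta, A., D. Entner, P. O. Hoyer and A. Coad (2013). Causal inference by independent component analysis: theory and applications. *Oxford Bulletin of Economics and Statistics* 75.

Pfister, N., P. Bühlmann, B. Schölkopf and J. Peters (2018). Kernel-based tests for joint independence. *Journal of the Royal Statistical Society B* 80.

*Reproducibility in feature selection: fundamental limits and how bagging helps* (2026). arXiv:2612.31638.

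Shah, R. D. and R. J. Samworth (2013). Variable selection with error control: another look at stability selection. *Journal of the Royal Statistical Society B* 75.

Shimizu, S., P. O. Hoyer, A. Hyvärinen and A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* 7.

Soloff, J. A., R. F. Barber and R. Willett (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research* 25.
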